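\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
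\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Optimal rates for generalized matrix nearness]{Optimal convergence rates for generalized matrix nearness in Schatten norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Li, and Lim minimize a Schatten $p$-norm of an $m\times n$ matrix $A-BXC$, $m\ge n$, under constraints on $X$ by solving a sequence of such problems in the Frobenius norm. Their convergence theorem has no quantitative rate. We find the best rate that a reduction of this kind can have for convex constraints. Let $1<p<\infty$, $p\ne2$, and $\alpha=\lvert 1/p-1/2\rvert$. We give an algorithm that reweights $B$ and $C$ and has relative error $O(nk^{-2/\alpha-1/2})$ after $k$ Frobenius problems, for $k$ between constant multiples of $n^\alpha\log n$ and $n^2$. We prove that no deterministic algorithm improves on this by more than a constant factor. We also determine the optimal rate when $B$ and $C$ are kept fixed; it is polynomially slower. For every $p\in[1,\infty]$ we obtain global linear convergence with ratio $e^{-1/(10n^2)}$, regardless of $m$, the data, and the constraint. For $p\ne2$, the $n^2$ is optimal up to a logarithm.
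\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times n}$, let $B$ and $C$ be matrices of compatible sizes, and let $\nm{\,\cdot\,}_p$ be the Schatten $p$-norm. Our subject is the \emph{generalized matrix nearness problem}
\begin{equation}\label{eq:main}
v_*=\min_{X\in\cS}\;\nm{A-BXC}_p .
\end{equation}
We take $m\ge n\ge2$, transposing if necessary. Li and Lim \cite{LL} solved the Frobenius case $p=2$ for many feasible sets $\cS$, including those given by norm, product, symmetry, structure, and positivity constraints. Wang, Li, and Lim \cite{WLL} handle other values of $p$ with an iteration that solves one Frobenius problem per step. Their main result \cite[Theorem~5.3]{WLL} asserts convergence to a global minimizer. Its only estimate of speed is that the distance to the limit does not increase, and the authors point to the loss of the linear convergence in \cite{LL} as a drawback.

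We ask how fast a reduction of \eqref{eq:main} to its Frobenius case can be. The methods of \cite{LL} take $B$ and $C$ as inputs. So for any matrix $Z$ and any positive definite $L$ and $R$, they also solve
\begin{equation}\label{eq:call}
\min_{X\in\cS}\;\nm{L^{1/2}(A-Z)R^{1/2}-(L^{1/2}B)X(CR^{1/2})}_\F .
\end{equation}
We refer to one solution of \eqref{eq:call} as a \emph{call}, and to a call with $L=I$ and $R=I$ as \emph{plain}. The iteration of \cite{WLL} makes only plain calls.

Throughout, $\cS$ is nonempty and convex and $\cK\coloneqq\{A-BXC:X\in\cS\}$ is closed, so every call has a solution. A point $X\in\cS$ has \emph{relative error} at most $\eps$ if $\nm{A-BXC}_p\le(1+\eps)v_*$. Let $Q_p(\eps)$ be the least number of calls with which a deterministic algorithm, having no other access to $\cS$, finds such a point for every problem of size $m\times n$. Let $Q_p^0(\eps)$ be the same number for plain calls. We put
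\[
\alpha\coloneqq\lvert 1/p-1/2\rvert,\qquad 0<\eps\le1 .
\]

Several general results bear on these quantities. The iteration of \cite{WLL} is an instance of the alternating direction method of multipliers. On convex problems its averaged iterates have error $O(1/k)$ \cite{DY,HY}, and local linear convergence is known under nondegeneracy assumptions \cite{KJY,LFP}. One may instead smooth the norm and accelerate \cite{Nes}, or use a cutting plane method \cite{LSW,TKE}, which needs $O(mn\log(m/\eps))$ steps. All of these access $\cS$ through plain calls. Reweighting is a standard device in low-rank recovery \cite{FRW}, where global linear convergence has been proved for affine constraints with a null space property \cite{KMS}. Recent work has also improved classical rates for matrix games \cite{KOS} and for first-order methods in mismatched norms \cite{Log,MG}, with oracles different from \eqref{eq:call}.

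Our contributions are as follows. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $p$.

\subsection{Faster algorithms}

In Section~\ref{sec:iter} we prove three upper bounds.
\begin{enumerate}[\normalfont(i)]
\item\label{it:w} For $1<p<\infty$, $p\ne2$,
\[
Q_p(\eps)\lesssim(n/\eps)^{2\alpha/(4+\alpha)}+n^\alpha\log(2/\eps).
\]
\item\label{it:l} For every $p\in[1,\infty]$, there is a linearly convergent algorithm, and
\[
Q_p(\eps)\le1+10n^2\log(4n/\eps).
\]
\item\label{it:p} For $1<p<\infty$, $p\ne2$,
\begin{equation}\label{eq:Phi}
Q_p^0(\eps)\lesssim\Phi(\eps)\coloneqq\min\bigl\{(n/\eps)^\alpha,\ (mn/\eps)^{\alpha/(1+\alpha)}\bigr\}.
\end{equation}
\end{enumerate}
None of them involves a condition number, a regularity assumption, or a starting point, and the first two do not involve $m$. The main one is \ref{it:w}. Bound \ref{it:l} has the same order as the cutting plane bound for square matrices and improves on it for tall ones.

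\subsection{Nonexistence of faster algorithms}

In Section~\ref{sec:lower} we prove, for $1<p<\infty$, $p\ne2$, that
\[
Q_p(\eps)\gtrsim\min\bigl\{(n/\eps)^{2\alpha/(4+\alpha)},\,n^2\bigr\},\qquad
Q_p^0(\eps)\gtrsim\min\{\Phi(\eps),\,mn\}.
\]
So the smallest relative error that $k$ calls can guarantee has exact order
\[
n\,k^{-2/\alpha-1/2}
\]
for $k$ between constant multiples of $n^\alpha\log n$ and $n^2$. With plain calls the order is $\min\{nk^{-1/\alpha},\,mnk^{-1/\alpha-1}\}$. Thus \ref{it:w} is out of reach not only for the iteration of \cite{WLL} but for every deterministic algorithm that keeps $B$ and $C$ fixed. For the Schatten $\frac32$-norm, used in the experiments of \cite{WLL}, the two orders are $nk^{-12.5}$ and $\min\{nk^{-6},mnk^{-7}\}$.

We also show that the $n^2$ in \ref{it:l} is optimal up to a factor $\log n$ for every $p\ne2$, including the nuclear and spectral norms. We know of no earlier lower bound against adaptively chosen weights $L$ and $R$.

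\subsection{Scope}

We count calls, in exact arithmetic. Between calls our algorithms solve explicit convex programs that do not involve $\cS$. These cost more than the single singular value decomposition used in \cite{WLL}, and we make no claim about running time.

The statement of \cite[Theorem~5.3]{WLL} allows general convex losses, which we do not treat. It also allows nonconvex $\cS$, but in that generality it does not hold.

\begin{example}\label{ex:rank}
Run \cite[Algorithm~3]{WLL} with $p=1$, $\mu=2$, $A=\diag(2,1)$, $B=C=I$, and the constraint $\rank(X)\le1$. Start from $Y_0=\diag(2,0)$ and $\Delta_0=\diag(\frac12,0)$. The best rank-one approximation of $A-Y_0+\Delta_0=\diag(\frac12,1)$ is $X_1=\diag(0,1)$. Shrinking the singular values of $A+\Delta_0-X_1=\diag(\frac52,0)$ by $\frac12$ gives $Y_1=Y_0$, and then $\Delta_1=\Delta_0$. The objective stays at $2$, whereas its minimum is $1$.
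\end{example}

\section{Conventions and notations}\label{sec:not}

We write $\ip{U}{V}=\tr(U^\tp V)$, let $q$ be the exponent conjugate to $p$, and denote the Euclidean norm of a vector by $\lvert\,\cdot\,\rvert$. Singular values are in decreasing order, with $\sigma_i=0$ for $n<i\le m$. One plain call solves the case $p=2$, so we assume $p\ne2$.

A \emph{weight} is an operator $M:Y\mapsto LYR$ on $\R^{m\times n}$ with $L,R\succ0$. Its inverse is also a weight. We put $\ip{U}{V}_M=\ip{U}{MV}$, with norm $\nm{\,\cdot\,}_M$, and denote the call \eqref{eq:call} by $(Z,M)$. Its \emph{answer} is the residual $Y'=A-BXC$ at a minimizer. This is the point of $\cK$ nearest to $Z$ in $\nm{\,\cdot\,}_M$, so
\begin{equation}\label{eq:vi}
\ip{Y'-Z}{Y-Y'}_M\ge0\quad\text{for all }Y\in\cK .
\end{equation}
At any stage of an algorithm, let $\cI$ be the convex hull of the answers received and $\cO$ the intersection of the corresponding half-spaces \eqref{eq:vi}. Then $\cI\subseteq\cK\subseteq\cO$, and
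\[
\underline v\coloneqq\min_{Y\in\cO}\nm{Y}_p\le v_*\le\overline v\coloneqq\min_{Y\in\cI}\nm{Y}_p .
\]
The \emph{iterate} of our algorithms is a point $\widehat Y\in\cI$ of norm $\overline v$. The same convex combination of the minimizers of \eqref{eq:call} gives $\widehat X\in\cS$ with $\widehat Y=A-B\widehat XC$.

We use three published facts. For $2\le s<\infty$ and matrices $U,V$ of the same size,
\begin{align}
\nm{U+V}_s^s+\nm{U-V}_s^s&\ge2\nm{U}_s^s+2\nm{V}_s^s,\label{eq:mc}\\
\nm{U+V}_s^2+\nm{U-V}_s^2&\le2\nm{U}_s^2+2(s-1)\nm{V}_s^2,\label{eq:bcl}
\end{align}
by McCarthy \cite{McC} and by Ball, Carlen, and Lieb \cite{BCL} respectively. If $\Gamma\in\R^{a\times b}$ has independent standard normal entries, then $\mathbb E\nm{\Gamma}_\infty\le\sqrt a+\sqrt b$ \cite{DS}. The variance of $\nm{\Gamma}_\infty$ is at most one by the Gaussian Poincar\'e inequality, so
\begin{equation}\label{eq:gauss}
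\mathbb E\nm{\Gamma}_\infty^2\le5\max(a,b).
\end{equation}

\section{Iterative solutions}\label{sec:iter}

Both of our algorithms repeatedly cut a polyhedron through a center. We begin with the choice of this center.

\subsection{Penalized inscribed ellipsoids}\label{sec:ell}

For $z\in\R^N$ and $\Sigma\succ0$, let $(z,\Sigma)$ denote the ellipsoid $\{z+\Sigma^{1/2}x:\lvert x\rvert\le1\}$. Fix $z_0\in\R^N$ and $D\succ0$, and put
\[
\Psi(z,\Sigma)\coloneqq(z-z_0)^\tp D^{-1}(z-z_0)+\tr(D^{-1}\Sigma)-\log\det(D^{-1}\Sigma)-N .
\]
This function is nonnegative and has compact sublevel sets. Given a polyhedron $\Omega$ with nonempty interior, minimize $\Psi$ over the ellipsoids contained in $\Omega$. This is a convex program in $(z,\Sigma^{1/2})$. We call the optimal $z$ the \emph{center} of $\Omega$. A \emph{cut} intersects $\Omega$ with a closed half-space whose boundary contains the center; the interior remains nonempty.

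Without the quadratic terms this is the method of inscribed ellipsoids of Tarasov, Khachiyan, and Erlikh \cite{TKE}, and the next proof adapts the usual analysis of that method. The quadratic terms make $\Psi$ twice a relative entropy of Gaussians, as in confidence-weighted learning \cite{CDP}. They allow bounds much smaller than $N$.

\begin{lemma}[Number of cuts]\label{lem:cuts}
If the polyhedron obtained from $\R^N$ by $k$ cuts contains an ellipsoid $(z_*,\Sigma_*)$, then $k\le5\Psi(z_*,\Sigma_*)$.
\end{lemma}
\begin{proof}
Let $\psi$ and $\psi'$ be the minima of $\Psi$ before and after a cut of $\Omega$. It suffices to show $\psi'-\psi\ge\frac15$. Choose affine coordinates in which the two optimal ellipsoids are $(0,I)$ and $(d,T^2)$, with $T\succ0$. Up to an additive constant, $\Psi$ now has the form
\[
(z-x_0)^\tp H(z-x_0)+\tr(H\Sigma)-\log\det\Sigma,\qquad H\succ0 .
\]
The origin is not interior to the second ellipsoid, so $d^\tp T^{-2}d\ge1$. Hence $d^\tp T^{-1}d\ge\lambda$, where $\lambda$ is the least eigenvalue of $T$.

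If $u^\tp x\le\beta$ holds on $\Omega$, then $\beta\ge\lvert u\rvert$ and $\beta-u^\tp d\ge\lvert Tu\rvert$. Adding and multiplying these inequalities gives
\[
\beta-\tfrac12u^\tp d\ge\tfrac12\lvert(I+T)u\rvert,\qquad
(\beta-\tfrac12u^\tp d)^2\ge u^\tp(T+\tfrac14dd^\tp)u .
\]
So $\Omega$ contains the ellipsoids $(\frac12d,\frac14(I+T)^2)$ and $(\frac12d,T+\frac14dd^\tp)$. Since $T\preceq\frac14(I+T)^2\preceq\frac12(I+T^2)$, the parallelogram law shows that at either one, the sum of the terms involving $H$ is at most its average over $(0,I)$ and $(d,T^2)$. The average of $\log\det\Sigma$ is $\log\det T$. By the minimality of $\psi$,
\[
\frac{\psi'-\psi}{2}\ge\max\Bigl\{\log\det\frac{(I+T)^2T^{-1}}{4},\ \log\Bigl(1+\frac{d^\tp T^{-1}d}{4}\Bigr)\Bigr\}
\ge\log\max\Bigl\{\frac{(1+\lambda)^2}{4\lambda},\ 1+\frac\lambda4\Bigr\}.
\]
The first entry of the last maximum is at least $\frac98$ if $\lambda\le\frac12$, and the second is if $\lambda\ge\frac12$. Finally, $2\log\frac98>\frac15$.
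\end{proof}

\subsection{Linear convergence}\label{sec:lin}

Here we search for a good weight instead of a good point, an idea that goes back to Lawson \cite{Law}. Recovering a solution from the cuts of a dual search is also standard; see \cite{LSW}. Let $s=\max(p,q)$ and
\[
\cW\coloneqq\{W\in\R^{n\times n}:W\succeq0,\ \nm{W}_{1/(2\alpha)}\le1\}.
\]
The exponents $1/(2\alpha)$ and $s/2$ are conjugate, so
\begin{equation}\label{eq:var}
\nm{T}_s^2=\max_{W\in\cW}\;\ip{W}{T^\tp T}.
\end{equation}
Algorithm~\ref{alg:lin} works in the space of symmetric $n\times n$ matrices, with $N=n(n+1)/2$, $z_0=0$, and $D=I$.

\begin{algorithm}[htb]
\caption{One-sided reweighting, $p\in[1,\infty]$}\label{alg:lin}
\begin{algorithmic}[1]
\State let $\Omega$ be the whole space;
\Loop
\State compute the center $W$ of $\Omega$;
\If{$W$ is not interior to $\cW$}
\State cut $\Omega$ with a half-space containing $\cW$;
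\Else
\State make the call with $Z=0$, $L=I$, and $R=W$ if $p>2$ or $R=W^{-1}$ if $p<2$;
\State let $Y$ be the answer, and stop if $Y=0$;
\State put $T=Y$ if $p>2$, and $T=YW^{-1}/\tr(YW^{-1}Y^\tp)$ if $p<2$;
\State cut $\Omega$ with $\{W':\ip{W'-W}{T^\tp T}\ge0\}$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global linear convergence]\label{thm:lin}
After $k>10n^2\log(4n)$ steps of Algorithm~\ref{alg:lin}, each making at most one call, the iterate has relative error at most $4n\,e^{-k/(10n^2)}$.
\end{theorem}
\begin{proof}
Suppose that after $k$ steps there is no iterate of relative error at most $\eps\le1$. We show that $k\le10n^2\log(4n/\eps)$. Let $W_i,Y_i,T_i$ be the matrices from the steps that made a call. We claim that some $W_*\in\cW$ satisfies
\begin{equation}\label{eq:Wstar}
\ip{W_*}{T_i^\tp T_i}\ge(1+\eps)\ip{W_i}{T_i^\tp T_i}\quad\text{for all }i.
\end{equation}
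This is vacuous if no call was made. Otherwise $v_*>0$, since the first answer is $0$ when $v_*=0$, and $\overline v>(1+\eps)v_*$. Let $Y_*\in\cK$ have norm $v_*$, and let $T$ be any convex combination of the $T_i$.

If $p>2$, then $\nm{T}_s\ge\overline v$ and $\ip{W_i}{T_i^\tp T_i}\le\ip{W_i}{Y_*^\tp Y_*}\le v_*^2$. If $p<2$, then \eqref{eq:vi} gives $\ip{T_i}{Y_*}\ge1$, so $\nm{T}_s\ge1/v_*$. In this case H\"older's inequality gives $\nm{Y_i}_p\le\nm{Y_iW_i^{-1/2}}_\F$, so
\[
\ip{W_i}{T_i^\tp T_i}=\nm{Y_iW_i^{-1/2}}_\F^{-2}\le\overline v^{\,-2}.
\]
In both cases $\nm{T}_s^2\ge(1+\eps)\max_i\ip{W_i}{T_i^\tp T_i}$. By the minimax theorem, convexity, and \eqref{eq:var},
\[
\max_{W\in\cW}\min_i\,\ip{W}{T_i^\tp T_i}=\min_\lambda\max_{W\in\cW}\sum_i\lambda_i\ip{W}{T_i^\tp T_i}\ge\min_\lambda\Bigl\lVert\sum_i\lambda_iT_i\Bigr\rVert_s^2,
\]
where $\lambda$ ranges over probability vectors. This proves \eqref{eq:Wstar}.

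Let $\rho=\eps/(4n)$ and $W_c=W_*/(1+\eps)+\rho I$. If $\nm{W-W_c}_\F\le\rho$, then
\[
W\succeq\frac{W_*}{1+\eps},\qquad \nm{W}_{1/(2\alpha)}\le\frac1{1+\eps}+2n\rho\le1 .
\]
So $W\in\cW$, and by \eqref{eq:Wstar} it survives every cut. As $\nm{W_c}_\F^2\le n$, Lemma~\ref{lem:cuts} gives
\[
k\le5\Psi(W_c,\rho^2I)\le5n+5n(n+1)\log(4n/\eps)\le10n^2\log(4n/\eps).\qedhere
\]
\end{proof}

\subsection{Convergence analysis of a level method}\label{sec:level}

For the rest of Section~\ref{sec:iter}, let $1<p<\infty$. Our main algorithm shrinks an interval containing $v_*$ in phases, as level methods do \cite{LNN}. Within a phase it follows a decreasing family of convex sets; compare \cite{Log,MG}. Given levels $0<a<b$, define the compact convex sets
\[
\cP\coloneqq\{Y\in\cO:\nm{Y}_p\le a\},\qquad
\cG\coloneqq\{G:\nm{G}_q\le1,\ \ip{G}{Y}\ge b\text{ for all }Y\in\cI\}.
\]
Both decrease as calls are made. If $\cP$ is empty, then $\underline v>a$. If $\cG$ is empty, then $\overline v<b$ by the minimax theorem.

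\begin{lemma}[Separation by one call]\label{lem:sep}
After the call $(Z,M)$, all $Y\in\cP$ and $G\in\cG$ satisfy
\[
\nm{Z-(Y-M^{-1}G)}_M\ge2\sqrt{b-a}.
\]
\end{lemma}
\begin{proof}
Let $Y'$ be the answer. We have $\ip{G}{Y'}\ge b$ and $\ip{G}{Y}\le a$, and $Y$ satisfies the inequality in \eqref{eq:vi}. Therefore
\[
b-a\le\ip{M^{-1}G}{Y'-Y}_M\le\ip{M^{-1}G+Z-Y'}{Y'-Y}_M\le\tfrac14\nm{M^{-1}G+Z-Y}_M^2 .\qedhere
\]
\end{proof}

\begin{algorithm}[htb]
\caption{Two-sided reweighting, $1<p<\infty$}\label{alg:level}
\begin{algorithmic}[1]
\State make a plain call with $Z=0$, let $Y_1$ be the answer, and stop if $Y_1=0$;
\State put $v_+=\nm{Y_1}_p$ and $v_-=v_+/n$;
\Loop\Comment{one pass is a phase}
\State put $\eta=(v_+/v_-)^{1/3}-1$, $a=(1+\eta)v_-$, $b=(1+\eta)a$, and $\Omega=\R^{m\times n}$;
\State choose $M$ and $\Psi$ as in Propositions~\ref{prop:phase} and \ref{prop:weights};
\While{$\cP$ and $\cG$ are nonempty}
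\State compute the center $Z$ of $\Omega$, make the call $(Z,M)$, and update $\cP$ and $\cG$;
\If{$\cP$ and $\cG$ are still nonempty}
\State find the point $Z^+$ of $\cP-M^{-1}\cG$ nearest to $Z$ in $\nm{\,\cdot\,}_M$;
\State cut $\Omega$ with $\{Z':\ip{Z^+-Z}{Z'-Z}_M\ge0\}$;
\EndIf
\EndWhile
\State put $v_-=a$ if $\cP$ is empty, and $v_+=b$ otherwise.
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:level} maintains $v_-\le\underline v\le\overline v\le v_+$. This holds initially because every $Y\in\cO$ satisfies
\[
\nm{Y}_p\nm{Y_1}_q\ge\ip{Y}{Y_1}\ge\nm{Y_1}_\F^2\ge\nm{Y_1}_p\nm{Y_1}_q/n .
\]
To describe a single phase, we rescale $\cK$ so that $a=1$ and $b=1+\eta$.

\begin{proposition}[Length of a phase]\label{prop:phase}
Fix orthonormal bases of $\R^m$ and $\R^n$ in which the weight $M$ multiplies the $(i,j)$th entry by $\mu_{ij}>0$. Suppose that for some matrices $Y_c,G_c$ and numbers $d_{ij}\ge1$, $\Lambda>0$,
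\begin{equation}\label{eq:encl}
\sum_{i,j}\frac{\mu_{ij}(Y-Y_c)_{ij}^2}{d_{ij}}\le\Lambda\eta,\qquad
\sum_{i,j}\frac{(G-G_c)_{ij}^2}{\mu_{ij}d_{ij}}\le\Lambda\eta
\end{equation}
for all $Y\in\cP$ and $G\in\cG$ at the start of the phase. Define $\Psi$ in the coordinates $z_{ij}=\sqrt{\mu_{ij}}\,Z_{ij}/(2\sqrt\eta)$, with $D=\diag(d_{ij})$ and with $z_0$ corresponding to $Y_c-M^{-1}G_c$. Then the phase makes at most
\[
1+5\Lambda+5\sum_{i,j}\log d_{ij}
\]
calls.
\end{proposition}
\begin{proof}
Suppose $\cP$ and $\cG$ are nonempty after $k$ calls of the phase, and let $z_*$ correspond to a point of $\cP-M^{-1}\cG$. This point also lies in all earlier versions of that convex set. By Lemma~\ref{lem:sep} and the choice of $Z^+$, each of the $k$ cuts retains the unit ball about $z_*$. By \eqref{eq:encl} and the triangle inequality, $(z_*-z_0)^\tp D^{-1}(z_*-z_0)\le\Lambda$. Hence $\Psi(z_*,I)\le\Lambda+\sum\log d_{ij}$, and Lemma~\ref{lem:cuts} applies.
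\end{proof}

\subsection{Weights for Schatten norms}\label{sec:weights}

To verify \eqref{eq:encl} we need the local shape of the Schatten ball. The scalar case of the next lemma underlies iterative refinement for $\ell_p$-regression \cite{AKPS}.

\begin{lemma}[Second-order estimate]\label{lem:breg}
Let $2<p<\infty$ and $F(Y)=\nm{Y}_p^p/p$. Let $Y_c\in\R^{m\times n}$ be diagonal, with its singular values $\sigma_i$ on the diagonal. Put $h_{ij}=\max(\sigma_i,\sigma_j)^{p-2}$ and
\[
\varphi(\Delta)\coloneqq F(Y_c+\Delta)-F(Y_c)-\ip{\nabla F(Y_c)}{\Delta}.
\]
Then $\varphi(\Delta)\ge\frac14\sum h_{ij}\Delta_{ij}^2$ and
\[
\varphi(\Delta)\asymp\sum_{i,j}h_{ij}\Delta_{ij}^2+\nm{\Delta}_p^p .
\]
In particular, $\varphi(\Delta+\Delta')\lesssim\varphi(\Delta)+\varphi(\Delta')$.
\end{lemma}
\begin{proof}
The function $P\mapsto\tr(P^{p/2})/p$ is convex on positive semidefinite matrices. Its tangent inequality at $Y_c^\tp Y_c$, evaluated at $(Y_c+\Delta)^\tp(Y_c+\Delta)$, reads $\varphi(\Delta)\ge\frac12\sum\sigma_j^{p-2}\Delta_{ij}^2$. Transposing gives the same with $\sigma_i$, and averaging gives the first claim. By \eqref{eq:mc} with $U=Y_c+\Delta/2$ and $V=\Delta/2$,
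\[
\varphi(\Delta)\ge2\varphi(\Delta/2)+2F(\Delta/2)\ge2^{1-p}F(\Delta).
\]
This proves the lower bound.

For the upper bound, let $F_t(Y)=\frac12\sum_i(\sigma_i(Y)-t)_+^2$. This is half the squared Frobenius distance to the spectral norm ball of radius $t$, so $\nabla F_t$ is $1$-Lipschitz. Let $\varphi_t$ be defined from $F_t$ as $\varphi$ is from $F$. Integrating one singular value at a time gives $F=(p-1)(p-2)\int_0^\infty F_t\,t^{p-3}\,dt$, and likewise for the gradients. Hence
\begin{equation}\label{eq:int}
\varphi(\Delta)=(p-1)(p-2)\int_0^\infty\varphi_t(\Delta)\,t^{p-3}\,dt .
\end{equation}
Fix $t>0$. Project $\Delta$ onto the spectral norm ball of radius $t/2$, and then set to zero all entries outside the block $\{(i,j):\max(\sigma_i,\sigma_j)\le t/2\}$. The result $E$ has $\nm{E}_\infty\le t/2$. So $Y_c+E$ differs from $Y_c$ only in a diagonal block of spectral norm at most $t$. It follows that $F_t$ has the same value and gradient at $Y_c+E$ as at $Y_c$, and that this gradient is orthogonal to $E$. Therefore
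\[
\varphi_t(\Delta)\le\tfrac12\nm{\Delta-E}_\F^2\le\tfrac12\sum_{\max(\sigma_i,\sigma_j)>t/2}\Delta_{ij}^2+F_{t/2}(\Delta).
\]
Substituting in \eqref{eq:int} gives $\varphi(\Delta)\le(p-1)2^{p-3}\sum h_{ij}\Delta_{ij}^2+2^{p-2}F(\Delta)$.
\end{proof}

The array $(h_{ij})$ is a maximum of a row term and a column term, whereas a weight must be a product. The geometric mean of the two terms loses the square root of their ratio. We do better by overweighting a leading block of about $r\times r$ entries, which Proposition~\ref{prop:phase} allows at the price of $O(r^2)$ calls.

\begin{proposition}[Choice of weights]\label{prop:weights}
The data in Proposition~\ref{prop:phase} can be chosen from the earlier calls and answers so that the number of calls in a phase is
\begin{enumerate}[\normalfont(a)]
\item $\lesssim1+n^\alpha/\eta$, with plain calls;
\item $\lesssim(n/\eta)^{2\alpha/(4+\alpha)}+n^\alpha$, if $\eta\le1$;
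\item $\lesssim\Phi(\eta)$, with plain calls, if $\eta\le1$.
\end{enumerate}
\end{proposition}
\begin{proof}
At the start of the phase, $(1+\eta)^{-1}\le\underline v\le\overline v\le(1+\eta)^2$. Put $Y_0=\widehat Y/\overline v$. By separation, there is a $G_0$ with $\nm{G_0}_q=1$ and $\ip{G_0}{\,\cdot\,}\ge\underline v$ on $\cO$. For $Y\in\cP$ and $G\in\cG$ we then have $\nm{Y}_p\le1$, $\nm{G}_q\le1$, and
\begin{equation}\label{eq:caps}
\ip{G_0}{Y}\ge1-\eta,\qquad\ip{G}{Y_0}\ge1-\eta,\qquad\ip{G_0}{Y_0}\ge1-3\eta .
\end{equation}
We use nothing else about $\cP$ and $\cG$. These relations and \eqref{eq:encl} are invariant under exchanging $(p,\cP,Y_0,Y_c,M)$ with $(q,\cG,G_0,G_c,M^{-1})$. So we may assume $p>2$, and then $2\alpha=1-2/p$. Note that a call with constant $\mu_{ij}$ is equivalent to a plain call.

For (a), we have $\nm{Y}_\F\le n^\alpha$ and $\nm{G}_\F\le1$. So \eqref{eq:encl} holds with $Y_c=G_c=0$, $\mu_{ij}=n^{-\alpha}$, $d_{ij}=1$, and $\Lambda=n^\alpha/\eta$.

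For (b) and (c), let $G_c=G_0$ and let $Y_c$ solve $\nabla F(Y_c)=G_0$. Then $\nm{Y_c}_p=\ip{G_0}{Y_c}=1$. We work in singular bases of $Y_c$, with the notation of Lemma~\ref{lem:breg}. Since $\sigma_i^p\le1/i$,
\begin{equation}\label{eq:decay}
\sigma_i^{p-2}\le i^{-2\alpha}.
\end{equation}
Put $h_-=(\eta/n)^{2\alpha}$. We claim that for $Y\in\cP$ and $G\in\cG$,
\begin{equation}\label{eq:loc}
\sum_{i,j}\max(h_{ij},h_-)(Y-Y_c)_{ij}^2\lesssim\eta,\qquad
\sum_{i,j}\frac{(G-G_c)_{ij}^2}{\max(h_{ij},\eta^{2\alpha})}\lesssim\eta .
\end{equation}
Indeed, $\varphi(Y-Y_c)\le1-\ip{G_0}{Y}\le\eta$, and similarly $\varphi(Y_0-Y_c)\le3\eta$. The first bound follows from Lemma~\ref{lem:breg}, because
\[
h_-\nm{Y-Y_c}_\F^2\le\eta^{2\alpha}\nm{Y-Y_c}_p^2\lesssim\eta .
\]
For the second, take any $\Delta$ with $\sum\max(h_{ij},\eta^{2\alpha})\Delta_{ij}^2\le\eta$. Then $\nm{\Delta}_p\le\nm{\Delta}_\F\le\eta^{1/p}$, so $\varphi(\Delta)\lesssim\eta$. By Young's inequality and $\ip{G_0}{Y_0-Y_c}\le0$,
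\[
\ip{G}{Y_0+\Delta}\le F(Y_0+\Delta)+1/q\le1+\ip{G_0}{\Delta}+\varphi(Y_0-Y_c+\Delta).
\]
With \eqref{eq:caps} this gives $\ip{G-G_0}{\Delta}\le\eta+\varphi(Y_0-Y_c+\Delta)\lesssim\eta$. Maximizing over $\Delta$ proves \eqref{eq:loc}.

For (b), define
\begin{gather*}
r=(n/\eta)^{\alpha/(4+\alpha)},\qquad h_+=r^{-2\alpha},\qquad
u_i=\max(\sigma_i^{p-2},h_-),\\
\ell_i=\max\bigl(\sqrt{u_i},\ u_i/\sqrt{h_+}\bigr),\qquad
d_{ij}=\max\bigl(1,\ r/\max(i,j)\bigr)^{2\alpha}.
\end{gather*}
Then $\sqrt{h_+/h_-}=r^4\ge1$. For $i\le j$ we have $u_i\ge u_j$ and
\[
\frac{\ell_i\ell_j}{u_i}=
\begin{cases}
\sqrt{u_j/u_i}&\text{if }u_i\le h_+,\\
\sqrt{u_j/h_+}&\text{if }u_j\le h_+<u_i,\\
u_j/h_+&\text{if }h_+<u_j.
\end{cases}
\]
The first two values lie in $[r^{-4},1]$. The third lies in $[1,d_{ij}]$ by \eqref{eq:decay}. By symmetry, for all $i$ and $j$,
\[
r^{-4}\max(h_{ij},h_-)\le\ell_i\ell_j\le d_{ij}\max(h_{ij},h_-).
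\]
Also $\ell_i\ell_j\ge h_-$. With $\theta=\max(r^2,n^\alpha)$, we get $\max(h_{ij},\eta^{2\alpha})\le\theta^2\ell_i\ell_j$. Take
\[
\mu_{ij}=\theta\,\ell_i\ell_j,
\]
which defines a weight. By \eqref{eq:loc}, condition \eqref{eq:encl} holds with $\Lambda\lesssim\theta$. Moreover,
\[
\sum_{i,j}\log d_{ij}\le\sum_{1\le l\le r}2l\log(r/l)\le r^2 .
\]
Proposition~\ref{prop:phase} now gives (b).

For (c), let $r\ge1$ and take instead
\[
d_{ij}=\max\bigl(1,\ r/\min(i,j)\bigr)^{2\alpha},\qquad
\theta=\max\bigl\{(n/(r\eta))^\alpha,\ n^\alpha\bigr\},\qquad\mu_{ij}=\theta h_- .
\]
By \eqref{eq:decay}, $\max(h_{ij},\eta^{2\alpha})\le\theta^2h_-d_{ij}$. So \eqref{eq:encl} again holds with $\Lambda\lesssim\theta$. The sum $\sum\log d_{ij}$ is at most $2m\sum_{l\le r}\log(r/l)\le2mr$, and it vanishes for $r=1$.

The number $(mn/\eta)^{\alpha/(1+\alpha)}$ is a weighted geometric mean of $m$ and $(n/\eta)^\alpha$. If $(n/\eta)^\alpha\le m$, take $r=1$; then $\theta=\Phi(\eta)$. Otherwise take $r=(mn/\eta)^{\alpha/(1+\alpha)}/m\ge1$; then $\theta=mr=\Phi(\eta)$.
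\end{proof}

We run Algorithm~\ref{alg:level} with choice (a) while $\eta>1$ and with choice (b) afterwards. Its \emph{plain version} uses (c) in place of (b).

\begin{theorem}[Global convergence with explicit rates]\label{thm:up}
Let $1<p<\infty$, $p\ne2$. For every $\eps\in(0,1]$, Algorithm~\ref{alg:level} reaches relative error $\eps$ after
\[
\lesssim(n/\eps)^{2\alpha/(4+\alpha)}+n^\alpha\log(2/\eps)
\]
calls, and its plain version after $\lesssim\Phi(\eps)$ calls. The iterates $\widehat Y$ converge to the unique optimal residual. If $B$ has full column rank and $C$ has full row rank, the iterates $\widehat X$ converge to the unique solution of \eqref{eq:main}.
\end{theorem}
\begin{proof}
A phase lowers $v_+/v_-$ from $(1+\eta)^3$ to $(1+\eta)^2$. So the next phase has parameter $(1+\eta)^{2/3}-1\le\frac23\eta$. Initially $\eta\le n$, and once $\eta\le\eps/4$ we have $v_+/v_-\le1+\eps$.

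The phases with $\eta>1$ make $\lesssim\log n+n^\alpha\lesssim n^\alpha$ calls in total, and $n^\alpha\le\Phi(\eps)$ because $m\ge n$. There are $\lesssim\log(2/\eps)$ phases with $\eps/4<\eta\le1$. Over these phases, the sum of $\eta^{-\beta}$ is at most $(4/\eps)^\beta/(1-(2/3)^\beta)$ for any $\beta>0$. Both bounds now follow from Proposition~\ref{prop:weights}.

The iterates $\widehat Y$ form a bounded minimizing sequence in the closed convex set $\cK$. The norm is strictly convex, so they converge to the unique minimizer. Under the rank assumptions, $X\mapsto BXC$ has a linear left inverse.
\end{proof}

\section{Nonexistence of faster algorithms}\label{sec:lower}

We take $A=0$, $B=I$, $C=I$, so that $\cS=-\cK$, and we let $\cK$ be an affine subspace. After completing the square, every Frobenius problem over $\cS$ whose multipliers have full column rank and full row rank, respectively, is a call. So the bounds below apply to arbitrary sequences of such problems.

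We construct $\cK$ while the algorithm runs, as in Nemirovsky's lower bounds for linear equations \cite{Nem}. The extra difficulty is that the inner product may change with every call. Fix $\gamma>0$. A \emph{state} is a quadruple $(\cA,\cB,Y,G)$, where $\cA\subseteq\cB$ are nonempty affine subspaces of $\R^{m\times n}$ and
\[
Y\in\cB,\qquad\ip{G}{Y}=1,\qquad\ip{G}{\,\cdot\,}=1+\gamma\ \text{ on }\cA .
\]

\begin{lemma}[Answering one call]\label{lem:adv}
Let $(\cA,\cB,Y,G)$ be a state with $\dim\cA\le j$ and $\codim\cB\le j$, where $2j+3\le mn$. For every call $(Z,M)$, there are linear subspaces $\mathbb X,\mathbb X'$ of codimension at most $2j+4$ with the following property. If
\begin{equation}\label{eq:UV}
U\in\mathbb X,\qquad V\in\mathbb X',\qquad\ip{U}{V}=0,\qquad\nm{U}_M\nm{V}_{M^{-1}}\ge2\gamma,
\end{equation}
then there is a state $(\cA',\cB',Y+U,G+V)$ with $\cA\subseteq\cA'\subseteq\cB'\subseteq\cB$, $\dim\cA'\le j+1$, and $\codim\cB'\le j+1$, such that the call has the same answer for all affine $\cK$ between $\cA'$ and $\cB'$.
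\end{lemma}
\begin{proof}
In this proof, orthogonality and projections refer to $\ip{\,\cdot\,}{\,\cdot\,}_M$. Let $O$ be the projection of $Z$ onto $\cA$. Let $\mathbb U$ be the orthogonal complement of $\cA-O$ in $\cB-O$; its codimension in $\R^{m\times n}$ is at most $2j$. Let $z,y,g$ be the projections of $Z-O$, $Y-O$, $M^{-1}G$ onto $\mathbb U$. Since $\ip{G}{\,\cdot\,}$ is constant on $\cA$,
\[
\ip{g}{y}_M=\ip{G}{Y-O}=-\gamma .
\]
Let $\mathbb X$ consist of the elements of $\mathbb U$ orthogonal to $z,y,g$, and let
\[
\mathbb X'=\{V:M^{-1}V\in\mathbb X,\ \ip{V}{O}=0\}.
\]

Given \eqref{eq:UV}, put $y'=y+U$ and $g'=g+M^{-1}V$. The functional $\ip{V}{\,\cdot\,}$ vanishes on $\cA$, and $\ip{g'}{y'}_M=-\gamma$. So $(\cA,\cB,Y+U,G+V)$ is a state. For all real $s,t$,
\[
\nm{ty'+sg'}_M^2=\nm{ty-sg}_M^2-4st\gamma+t^2\nm{U}_M^2+s^2\nm{V}_{M^{-1}}^2\ge\nm{ty-sg}_M^2 .
\]
Hence the functional
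\[
ty'+sg'\longmapsto\ip{z}{ty-sg}_M=\ip{z}{ty'-sg'}_M
\]
is well defined and has norm at most $\nm{z}_M$. Represent it by a vector in the span of $y'$ and $g'$. Since $\dim\mathbb U\ge3$, we may add a vector of $\mathbb U$ orthogonal to this span to obtain $w\in\mathbb U$ with
\[
\nm{w}_M=\nm{z}_M,\qquad\ip{w}{y'}_M=\ip{z}{y'}_M,\qquad\ip{w}{g'}_M=-\ip{z}{g'}_M .
\]
Put $x=(z+w)/2$. Then $x\perp z-x$, $x\perp g'$, and $y'\perp z-x$. These three relations show that
\[
\cA'=\cA+\R x,\qquad\cB'=\{T\in\cB:\ip{z-x}{T-O}_M=0\}
\]
form a state with $Y+U$ and $G+V$. Finally, $Z-O-z$ is orthogonal to $\cB-O$, so $Z-(O+x)$ is orthogonal to $\cB'-O$. As $O+x\in\cA'$, it is the answer for every $\cK$ between $\cA'$ and $\cB'$.
\end{proof}

The next lemma supplies increments $U$ and $V$ that are small in the spectral norm but large in a given weighted norm.

\begin{lemma}[Directions of large weight]\label{lem:flat}
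Let $M:Y\mapsto LYR$ be a weight, let $I$ be a set of $a$ rows, and let $J$ be a set of $b$ columns. Let $\lambda$ and $\rho$ be median eigenvalues of the principal submatrices $L_{II}$ and $R_{JJ}$. Let $\mathbb V$ be the space of matrices supported on $I\times J$ or, if $a=b\ge4$, possibly its symmetric or skew-symmetric part. Every subspace of $\mathbb V$ of codimension at most $ab/32$ contains matrices $U,V$ of spectral norm one with
\[
\nm{U}_M^2\ge\frac{\lambda\rho\min(a,b)}{160},\qquad\nm{V}_{M^{-1}}^2\ge\frac{\min(a,b)}{160\,\lambda\rho}.
\]
\end{lemma}
\begin{proof}
Identify the block with $\R^{a\times b}$. There are orthogonal projectors $\Pi,\Pi'$, of ranks at least $a/2$ and $b/2$, with $L_{II}\succeq\lambda\Pi$ and $R_{JJ}\succeq\rho\Pi'$. Thus $\nm{U}_M^2\ge\lambda\rho\nm{\Pi U\Pi'}_\F^2$.

The quadratic form $\nm{\Pi U\Pi'}_\F^2$ has eigenvalues in $[0,1]$. Its trace is $\tr\Pi\tr\Pi'$ on $\R^{a\times b}$, and $\frac12(\tr\Pi\tr\Pi'\pm\tr(\Pi\Pi'))$ on the symmetric and skew-symmetric parts. In each case this is at least $ab/16$. So its trace on the given subspace is at least $ab/32$.

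Let $U$ be the Frobenius projection of a standard Gaussian matrix $\Gamma$ onto this subspace. Then $\mathbb E\nm{\Pi U\Pi'}_\F^2\ge ab/32$. As $U=\mathbb E(\Gamma\mid U)$, Jensen's inequality and \eqref{eq:gauss} give $\mathbb E\nm{U}_\infty^2\le5\max(a,b)$. So some nonzero $U$ in the subspace has $\nm{\Pi U\Pi'}_\F^2\ge\min(a,b)\nm{U}_\infty^2/160$, and we normalize it.

For $V$, we have $(L^{-1})_{II}\succeq(L_{II})^{-1}\succeq\lambda^{-1}\Pi''$ for a projector $\Pi''$ of rank at least $a/2$, and likewise for $R$. The same argument applies.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:low}
Let $0<\eps\le1$. If $1<p<\infty$ and $p\ne2$, then
\[
Q_p(\eps)\gtrsim\min\bigl\{(n/\eps)^{2\alpha/(4+\alpha)},\,n^2\bigr\},\qquad
Q_p^0(\eps)\gtrsim\min\{\Phi(\eps),\,mn\}.
\]
If $p\in\{1,\infty\}$, then $Q_p(\eps)\gtrsim\min\{\eps^{-1/2}/\log n,\ n^2\}$. These bounds hold even when $\cS$ is known to be affine.
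\end{theorem}
\begin{proof}
At least one call is needed to produce a feasible point, so consider an algorithm that makes at most $k\ge1$ calls. We start from a state
\[
\bigl(\{(1+\gamma)Y_0\},\ \R^{m\times n},\ Y_0,\ G_0\bigr)
\]
and answer each call by Lemma~\ref{lem:adv}. Let $(\cA,\cB,Y,G)$ be the final state. All answers are correct both for $\cK=\cA$ and for $\cK=\cB$. The output residual must be feasible in the first case, so it lies in $\cA$ and has norm at least $(1+\gamma)/\nm{G}_q$. In the second case $v_*\le\nm{Y}_p$. The algorithm therefore fails if
\begin{equation}\label{eq:fail}
(1+\eps)\nm{Y}_p\nm{G}_q<1+\gamma .
\end{equation}

It remains to choose increments satisfying \eqref{eq:UV} and leading to \eqref{eq:fail}. We will do so for arbitrary weights and arbitrary subspaces $\mathbb X,\mathbb X'$ of codimension at most $2k+2$. This task is invariant under exchanging $(p,Y,U,\mathbb X,M)$ with $(q,G,V,\mathbb X',M^{-1})$, so we may assume $p>2$. We will impose at most one more linear condition on an increment, for a total of at most $5k$.

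Condition \eqref{eq:UV} does not depend on the signs of $U$ and $V$. By \eqref{eq:bcl}, for a given $s\in[2,\infty)$, we can sign a sequence of matrices $U_1,U_2,\dots$ one at a time so that all partial sums satisfy
\begin{equation}\label{eq:sign}
\Bigl\lVert\sum_i\pm U_i\Bigr\rVert_s^2\le(s-1)\sum_i\nm{U_i}_s^2 .
\end{equation}

\emph{General calls, $2<p<\infty$.} Let $1\le r\le n/2$ be an integer with $160k\le r^2$. Partition matrices into $2\times2$ blocks, the leading block being $r\times r$. Let
\[
Y_0=\begin{bmatrix}r^{-1/p}I_r&0\\0&0\end{bmatrix},\qquad
G_0=\nabla F(Y_0)=\begin{bmatrix}r^{-1/q}I_r&0\\0&0\end{bmatrix}.
\]
Given a call, let $\lambda_1,\lambda_2$ and $\rho_1,\rho_2$ be median eigenvalues of the diagonal blocks of $L$ and $R$. Apply Lemma~\ref{lem:flat} to each of the four blocks and rescale. We obtain $U_{11},U_{22}\in\mathbb X$ and $V_{12},V_{21}\in\mathbb X'$, supported on the indicated blocks, with $\ip{G_0}{U_{11}}=0$ and
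\begin{equation}\label{eq:four}
\begin{aligned}
\nm{U_{11}}_p^2&=\eps/k,&\qquad\nm{U_{11}}_M^2&\gtrsim\lambda_1\rho_1\,r^{2\alpha}\,\eps/k,\\
\nm{U_{22}}_p^2&=\eps^{2/p}/k,&\nm{U_{22}}_M^2&\gtrsim\lambda_2\rho_2\,(n/\eps)^{2\alpha}\,\eps/k,\\
\nm{V_{12}}_\F^2&=r^{-2\alpha}\eps/k,&\nm{V_{12}}_{M^{-1}}^2&\gtrsim(\lambda_1\rho_2)^{-1}r^{-2\alpha}\,\eps/k,\\
\nm{V_{21}}_\F^2&=r^{-2\alpha}\eps/k,&\nm{V_{21}}_{M^{-1}}^2&\gtrsim(\lambda_2\rho_1)^{-1}r^{-2\alpha}\,\eps/k.
\end{aligned}
\end{equation}
Let $U$ be whichever of $U_{11},U_{22}$ is larger in $\nm{\,\cdot\,}_M$, and let $V$ be whichever of $V_{12},V_{21}$ is larger in $\nm{\,\cdot\,}_{M^{-1}}$. Then $\ip{U}{V}=0$. When we multiply the four inequalities in \eqref{eq:four}, the eigenvalues cancel, leaving
\begin{equation}\label{eq:prod}
\nm{U}_M\nm{V}_{M^{-1}}\gtrsim\Bigl(\frac{n}{r\eps}\Bigr)^{\alpha/2}\frac\eps k .
\end{equation}

Choose signs by \eqref{eq:sign} separately in each block, with $s=p$ in the diagonal blocks and $s=2$ in the others. Then $\Delta=Y-Y_0$ is block diagonal, $E=G-G_0$ is supported on the off-diagonal blocks, and
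\[
\nm{\Delta_{11}}_p^2\lesssim\eps,\qquad\nm{\Delta_{22}}_p^p\lesssim\eps,\qquad
\nm{E}_\F^2\le r^{-2\alpha}\eps,\qquad\ip{G_0}{\Delta}=\ip{E}{Y_0}=0 .
\]
Apply Lemma~\ref{lem:breg} at $Y_c=Y_0$. Here $h_{ij}=r^{-2\alpha}$ if $\min(i,j)\le r$, and $h_{ij}=0$ otherwise. Since $r^{-2\alpha}\nm{\Delta_{11}}_\F^2\le\nm{\Delta_{11}}_p^2$, we get
\[
\frac{\nm{Y}_p^p-1}{p}=\varphi(\Delta)\lesssim\eps .
\]
The convex conjugate of $F$ is $\nm{\,\cdot\,}_q^q/q$, so the first claim of that lemma gives
\[
\frac{\nm{G}_q^q-1}{q}=\sup_{T}\,\bigl(\ip{E}{T}-\varphi(T)\bigr)\le r^{2\alpha}\nm{E}_\F^2\le\eps .
\]
These estimates do not depend on $\gamma$. Hence \eqref{eq:fail} holds for $\gamma=c_1\eps$, with $c_1$ depending only on $p$. By \eqref{eq:prod}, condition \eqref{eq:UV} then holds at every call if $k$ is at most a small multiple of $(n/(r\eps))^{\alpha/2}$. We conclude that for every integer $1\le r\le n/2$,
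\[
Q_p(\eps)\gtrsim\min\bigl\{(n/(r\eps))^{\alpha/2},\ r^2\bigr\}.
\]
The two terms agree at $r_0=(n/\eps)^{\alpha/(4+\alpha)}$. Taking $r=\min(\lceil r_0\rceil,\lfloor n/2\rfloor)$ gives the first bound.

\emph{Plain calls, $2<p<\infty$.} Use the same construction, but always with $U=\pm U_{22}$ and $V=\pm V_{21}$. These two blocks each have at least $mr/2$ entries, so $320k\le mr$ suffices for Lemma~\ref{lem:flat}. All $\lambda_i$ and $\rho_i$ equal one, and \eqref{eq:four} gives \eqref{eq:prod} with exponent $\alpha$ in place of $\alpha/2$. Hence
\[
Q_p^0(\eps)\gtrsim\min\bigl\{(n/(r\eps))^\alpha,\ mr\bigr\}.
\]
The two terms agree at $r_0=(mn/\eps)^{\alpha/(1+\alpha)}/m$. Take $r=\min(\lceil r_0\rceil,\lfloor n/2\rfloor)$. The first term is then $\gtrsim\Phi(\eps)$, and the second is $\gtrsim\min\{mr_0,mn\}\ge\min\{\Phi(\eps),mn\}$.

\emph{General calls, $p=\infty$.} Suppose $160k\le n^2$. Work in the top $n\times n$ block, with $Y_0=I_n$, $G_0=I_n/n$, and $\gamma=3\eps$. By \eqref{eq:sign} with $s=2+\log n$, up to $k$ matrices of spectral norm one can be signed so that their sum has spectral norm at most $\kappa=e\sqrt{k(1+\log n)}$.

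By Lemma~\ref{lem:flat}, we can choose a skew-symmetric $U\in\mathbb X$ with $\nm{U}_\infty=\sqrt\eps/\kappa$ and a symmetric traceless $V\in\mathbb X'$ with $\nm{V}_\infty=1/(n\kappa)$ such that
\[
\nm{U}_M\nm{V}_{M^{-1}}\ge\frac{\sqrt\eps}{160\,\kappa^2}.
\]
So \eqref{eq:UV} holds if $k$ is at most a small multiple of $\eps^{-1/2}/\log n$. At the end, $Y-I_n$ is skew-symmetric of spectral norm at most $\sqrt\eps$, so $\nm{Y}_\infty\le\sqrt{1+\eps}$. The matrix $G$ is positive semidefinite with trace one, so $\nm{G}_1=1$. Since $(1+\eps)^{3/2}<1+3\eps$, we have \eqref{eq:fail}.
\end{proof}

We may now compare the upper and lower bounds.

\begin{corollary}[Optimal rates]\label{cor:opt}
Let $e_k$ be the infimum of the relative errors that a deterministic algorithm can guarantee with $k$ calls, and let $e_k^0$ be the same for plain calls.
\begin{enumerate}[\normalfont(a)]
\item Let $1<p<\infty$, $p\ne2$. There are $c,c'>0$, depending only on $p$, such that
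\begin{align*}
e_k&\asymp n\,k^{-2/\alpha-1/2}&&\text{for }\ c'n^\alpha\log n\le k\le cn^2,\\
e_k^0&\asymp\min\{n\,k^{-1/\alpha},\ mn\,k^{-1/\alpha-1}\}&&\text{for }\ c'n^\alpha\le k\le cmn.
\end{align*}
\item Let $p\in[1,\infty]$, $p\ne2$. The bound $Q_p(\eps)\le\tau\log(4n/\eps)$ holds for all $\eps\in(0,1]$ with $\tau=11n^2$. Any $\tau$ for which it holds satisfies $\tau\gtrsim n^2/\log n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:up} with $\eps$ a large constant multiple of the stated quantity, and Theorem~\ref{thm:low} with $\eps$ a small one. If $c'$ is large, then $\eps\le1$ in both ranges. In the first range $\log(2/\eps)\lesssim\log n$, so the term $n^\alpha\log(2/\eps)$ is a small fraction of $k$. If $c$ is small, the terms $n^2$ and $mn$ in Theorem~\ref{thm:low} impose no restriction.

The first part of (b) follows from Theorem~\ref{thm:lin}. For the second, Theorem~\ref{thm:low} gives $Q_p(\eps)\gtrsim n^2$ when $\eps$ is a negative power of $n$ with exponent depending only on $p$.
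\end{proof}

\section{Conclusion}

For convex constraints and Schatten norms, the qualitative convergence in \cite[Theorem~5.3]{WLL} can be replaced by rates that do not depend on the data. Linear convergence is available in every Schatten norm. For $1<p<\infty$, we have found the optimal polynomial rate that precedes it, and shown that attaining this rate requires the freedom to change $B$ and $C$.

Three gaps remain. We have not determined $e_k$ for $k$ below $n^\alpha\log n$. For the nuclear and spectral norms, we have not determined it for $k$ below $n^2$. A factor $\log n$ also separates the two bounds in Corollary~\ref{cor:opt}(b).

\end{document}
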